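# Exact Runtime Asymptotics of the (1+1) Evolutionary Algorithm Controlled with Greedy Q-learning on OneMax+ZeroMax for All Discount Factors below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EA+RL method uses reinforcement learning to decide which of several objectives an evolutionary algorithm should follow. The OneMax+ZeroMax problem tests whether it can discard a harmful objective. For the $(1+1)$-EA with greedy Q-learning, the known bound on the expected running time is $3.12\,eN\ln N$, and it requires a discount factor $\gamma<1/(N-1)$.

We show that, for every learning rate $\alpha\in(0,1)$ and every $\gamma$ bounded away from one, the expected running time is
$$\frac{2e-1}{e-1}\,eN\ln N+O(N),\qquad \frac{2e-1}{e-1}=2.5819\ldots$$
This holds although, for constant $\alpha$ and $\gamma>0$, the agent learns the wrong objective in linearly many states on average. We also find the leading constant for every mutation rate $\lambda/N$, prove that the coefficient of the linear term converges, and determine the limit distribution of the running time. The lower bound holds for $\gamma=1$ as well.

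## 1 Introduction

An extra objective can speed up the optimization of a target objective, but it can also obstruct it. The EA+RL method [6] leaves the choice to a reinforcement learning agent. In each iteration the agent picks the objective used for selection, and it is rewarded by the change in the target objective.

### 1.1 Runtime Results for Objective Selection

Most analyses of EA+RL take randomized local search as the optimizer. They cover OneMax+ZeroMax with greedy [5] and with random exploration [4], and the Jump function [2]. Later work changes the method by preserving the best solution [12] or by penalizing moves on plateaus [3]. Reinforcement-based selection of mutation operators has also been analysed [11].

Standard bit mutation was treated by Antipov, Buzdalov and Doerr [1]. We know of no later improvement of their bound or of their range of discount factors.

### 1.2 Precise Analyses and Related Techniques

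The plain $(1+1)$-EA needs $eN\ln N+O(N)$ expected iterations on OneMax, and its running time has a Gumbel limit law [8]. We aim at similar precision in the presence of a learning agent.

Several of our tools adapt known ideas. Learned and unlearned states, the harmonic potential and the termwise comparison of transition probabilities are used in [1]. The fact that a row of a greedy Q-table has at most one positive entry appears in [3]. Koenig and Simmons [9] bound the number of steps of Q-learning through the sum of the Q-values. Adding the state to its Q-value is the change of variables behind reward shaping [10]. Probabilities of visiting fitness levels are central in [7], and Section 6.1 follows the regeneration idea for random walks in random environments [13]. The proofs below do not rely on any theorem from these papers.

## 2 Analyzed Problem and Algorithm

The search space is $\{0,1\}^N$. The target objective $f_1=\text{OneMax}$ counts one-bits, and the extra objective $f_0=\text{ZeroMax}$ counts zero-bits. The *state* is the OneMax value of the current string. The parameters are the learning rate $\alpha\in(0,1)$, the discount factor $\gamma\in[0,1]$ and the mutation rate $p=\lambda/N$, where $\lambda>0$ is a constant.

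The algorithm starts from the all-zero string, with $Q(x,i)=0$ for all $0\le x\le N$ and $i\in\{0,1\}$. An iteration in a state $x<N$ has four steps.

1. Create an offspring by flipping each bit independently with probability $p$.
2. Choose $i$ maximizing $Q(x,i)$, breaking a tie uniformly at random.
3. Accept the offspring if its $f_i$-value is at least that of the parent. Let $y$ be the resulting state.
4. Set $Q(x,i)\leftarrow(1-\alpha)Q(x,i)+\alpha\big(y-x+\gamma\max_jQ(y,j)\big)$.

The running time $T$ is the number of iterations until state $N$ is reached.

For $\lambda=1$ this is the algorithm of [1], where the bound $E[T]\le3.12\,eN\ln N$ is given for $\gamma<1/(N-1)$. That restriction ensures that the agent never prefers ZeroMax. The experiments in [1] suggested that for larger $\gamma$ wrong preferences do arise but then "self-heal". No proof of this was given.

We prove self-healing for every $\gamma<1$ and use it to show that the leading term of $E[T]$ is $\kappa N\ln N$ (Theorem 4), where
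$$\kappa=a(1+\mu),\qquad a=\frac{e^\lambda}{\lambda},\qquad \mu=\frac{\lambda}{1-e^{-\lambda}}.$$
Here $\mu=E[J]$, where $J$ is a Poisson$(\lambda)$ variable conditioned to be positive. Informally, on reaching a new state near the optimum the algorithm first loses $J$ one-bits, so each level is climbed $1+\mu$ times on average. Theorem 5 adds the linear term and the limit law.

We write $k=N-x$ for the *distance* of a state $x$, and put $\eta=1-\gamma$, $z^+=\max(z,0)$ and $H_k=\sum_{i=1}^k1/i$. We assume that $N$ is sufficiently large in terms of $\lambda$; in particular $p\le1/2$. Unless stated otherwise, constants in asymptotic notation do not depend on $N$, $x$, $\alpha$ or $\gamma$.

## 3 Learning and Self-Healing Lemmas

A *move* is an iteration that changes the state. It is either a *rise* or a *drop*. A state is a *record* if, when first entered, it exceeds all earlier states. State $0$ is a record. At a given time, a state $x$ is

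- *unlearned* if $Q(x,0)=Q(x,1)=0$;
- *learned* if $Q(x,0)\le0\le Q(x,1)$ and $Q(x,0)<Q(x,1)$;
- *mislearned* if $Q(x,0)>0=Q(x,1)$.

Put $V(x)=\max_iQ(x,i)$. As the choice of objective is greedy, an iteration from $x$ to $y$ writes into the table the value
$$v=(1-\alpha)V(x)+\alpha\big(y-x+\gamma V(y)\big).$$

**Lemma 1 (Learning lemma).** *Let $\gamma\in[0,1]$.*

*(a) Every state always has one of the three types, and its type changes only by a move from it. A learned state stays learned. A rise from $x$, or a drop from $x$ with $v<0$, leaves $x$ learned. Each iteration in $x$ replaces $V(x)$ by $v^+$.*

*(b) A record becomes learned when it is first left.*

*Proof.* (a) We use induction on time. All three types have $V\ge0$.

If OneMax is chosen, then $x$ is learned or unlearned, and $y\ge x$. Thus $v\ge0$, with strict inequality exactly when $V(x)>0$ or $y>x$. The entry $Q(x,0)\le0$ is unchanged.

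If ZeroMax is chosen, then $x$ is unlearned or mislearned, and $Q(x,1)$ remains zero. Afterwards $x$ is mislearned, unlearned or learned according to whether $v$ is positive, zero or negative. For $y=x$ we have $v=(1-\alpha\eta)V(x)$, which has the sign of $V(x)$. These two cases give all the claims.

(b) Let $R$ be the largest state reached so far. We show by induction that
$$V(z)=0\ \text{ for } z\ge R,\qquad z+V(z)<R\ \text{ for } z<R.$$
Consider an iteration from $x$ to $y$, and let $R'=\max(R,y)$. Only the row of $x$ needs checking. We have $y+\gamma V(y)\le R'$ and
$$x+v=(1-\alpha)(x+V(x))+\alpha(y+\gamma V(y)).\tag{1}$$
If $x<R'$, then $x+V(x)<R'$, and so $x+v^+<R'$. If $x=R'$ and $y=x$, then $v=0$. If $x=R'$ and $y<x$, then $y+\gamma V(y)<x$, and so $v<0$. This completes the induction. The last case and part (a) prove (b). □

State $0$ is never mislearned. A mislearned state can drop to $0$, and any other state can rise to $N$. Hence, for fixed $N$, the probability of finishing within the next two iterations is bounded away from zero, and $E[T]<\infty$.

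The next lemma holds for every outcome of the mutations.

**Lemma 2 (Self-healing lemma).** *Let $\gamma<1$, and let $c\ge-1$ and $L\ge1$ be integers. At most $2L^2/\eta$ drops from states above $c$ occur before the state first exceeds $c+L$.*

*Proof.* To remove the influence of the states below $c$, define
$$\hat z=\max(z,c),\qquad W(z)=(z+V(z)-\hat z)^+.$$
Then $W(z)=V(z)$ for $z>c$. For all $z$ we have $z+V(z)\le\hat z+W(z)$. Together with $z\le\hat z$, this gives $z+\gamma V(z)\le\hat z+\gamma W(z)$. So by (1), a move from $x$ to $y$ satisfies
$$x+v-\hat x\le\beta:=(1-\alpha)W(x)+\alpha\big(\hat y-\hat x+\gamma W(y)\big).$$

Call a drop *final* if it starts above $c$ and has $v<0$. By Lemma 1, each state has at most one final drop. The new value $W'(x)$ satisfies
$$W'(x)\le\beta+\alpha(\hat x-\hat y)\mathbf 1_{\rm final}.\tag{2}$$
There are three cases to check.

- If $x\le c$, then $\hat y\ge\hat x$. So $\beta\ge0$, and $W'(x)=(x+v-c)^+\le\beta$.
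- If $x>c$ and $v\ge0$, then $W'(x)=v\le\beta$.
- For a final drop, $W'(x)=0$, and the right side of (2) is $(1-\alpha)W(x)+\alpha\gamma W(y)\ge0$.

Now consider
$$\Psi=\sum_zW(z)-\alpha W(\text{current state}).$$
It is nonnegative and initially zero. An iteration without a move does not increase $W(x)$, so it does not increase $\Psi$. By (2), a move changes $\Psi$ by
$$W'(x)-(1-\alpha)W(x)-\alpha W(y)\le\alpha\big(\hat y-\hat x-\eta W(y)+(\hat x-\hat y)\mathbf 1_{\rm final}\big).$$
Sum this over any initial part of the run that does not exceed $c+L$. The terms $\hat y-\hat x$ telescope to at most $L$, and a final drop from $x$ has $\hat x-\hat y\le x-c$. Therefore
$$\eta\sum_{\rm moves}W(y)\le L+\frac{L(L+1)}2\le2L^2,\tag{3}$$
where $W(y)$ is evaluated at the time of the move.

Fix $x>c$. Up to the last non-final drop from $x$, all moves from $x$ are non-final drops, because any other move makes $x$ learned. By (2), each of them changes $W(x)$ by at most $\alpha(\gamma W(y)-1)$. No other iteration in this period increases $W(x)$. Since $W(x)$ starts at zero and stays nonnegative, the number of these drops is at most the sum of their values $\gamma W(y)$.

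Summing over $x$ and using (3), we get at most $2\gamma L^2/\eta$ non-final drops. There are at most $L$ final drops, and $L+2\gamma L^2/\eta\le2L^2/\eta$. □

## 4 Transition Probabilities

Let $P(x,y)$ be the probability that mutation turns a string with $x$ one-bits into one with $y$ one-bits. For $j\ge1$,
$$P(x,x+j)=\sum_{i\ge0}\binom{k}{j+i}\binom xi p^{j+2i}(1-p)^{N-j-2i}.\tag{4}$$
Put $p^+(x)=\sum_{y>x}P(x,y)$ and $p^-(x)=\sum_{y<x}P(x,y)$.

A *visit* to $x<N$ is a maximal sequence of consecutive iterations starting in $x$. It ends with a move, and its *type* is the type of $x$ at its beginning. Given the past, its duration is geometric, with success probability $p^+$ if it is learned, $(p^++p^-)/2$ if it is unlearned, and $p^-$ if it is mislearned. The next state $y$ is independent of the duration. Its probability is proportional to $P(x,y)$ on $y>x$, on $y\ne x$ and on $y<x$, respectively.

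### 4.1 Bounds on Lengths of Moves

**Theorem 1.** *The following bounds hold conditionally on the past and on the occurrence of the move described.*

*(a) A rise from $x$ has length $j$ with probability at most $(2\lambda k/N)^{j-1}/(j-1)!$.*

*(b) A drop is longer than $\ell$ with probability at most $t_\ell:=e^{2\lambda}(2\lambda)^\ell/\ell!$.*

*(c) A rise from below $y$ into $[y,N]$ ends at $y$ with probability at least $e^{-2\lambda(N-y)/N}$.*

*Proof.* Replacing $j$ by $j+1$ multiplies a nonzero term of (4) by
$$\frac{k-j-i}{j+i+1}\cdot\frac p{1-p}\le\frac{2\lambda(k-j)}{N(j+1)}.$$
Iterating, we obtain for $y>x$ and $m\ge0$
$$P(x,y+m)\le\frac{(2\lambda(N-y)/N)^m}{m!}\,P(x,y).$$
Taking $y=x+1$ gives (a), and summing over $m$ gives (c). Exchanging zeros and ones yields $P(x,x-1-m)\le P(x,x-1)(2\lambda)^m/m!$. Summing this over $m\ge\ell$ gives (b). □

The records below $x$ are determined before the iteration that first enters $[x,N]$. So, with $\rho=e^{-2\lambda}$, part (c) gives
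$$\Pr(x\text{ is a record}\mid\text{the records below }x)\ge\max(\rho,\,1-2\lambda k/N).\tag{5}$$

### 4.2 Bounds on Probabilities of Leaving a State

**Theorem 2.** *For $x<N$ we have $p^+(x)=\Theta(k/N)$, $p^-(x)=\Theta(x/N)$ and*
$$p^+(x)=\frac k{aN}+O\Big(\frac{k^2}{N^2}\Big).$$
*If an unlearned visit to $x$ leads to $y$, then for every 1-Lipschitz function $h$ on the nonnegative integers with $h(0)=0$,*
$$E\big[h((x-y)^+)\big]=E[h(J)]+O(k/N).$$

*Proof.* Exactly one zero-bit, and no other bit, flips with probability $kp(1-p)^{N-1}=\frac k{aN}(1+O(1/N))$. Every other improvement flips at least two zero-bits, which has probability at most $(kp)^2/2$. Also $p^+\le kp$. This proves the claims on $p^+$, and the claim on $p^-$ is symmetric. In particular, $p^++p^-=\Theta(1)$.

Let $F_1$ and $F_0$ be the numbers of flipped one-bits and zero-bits. A Bernoulli$(p)$ and a Poisson$(p)$ variable can be coupled with expected absolute difference at most $p^2$. Hence there is a Poisson$(\lambda)$ variable $\Pi$ with
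$$E\big|(F_1-F_0)^+-\Pi\big|\le Np^2+2kp=O(k/N).$$
Thus $\sum_{j\ge1}P(x,x-j)h(j)=E[h(\Pi)]+O(k/N)$. The choice $h(j)=\min(j,1)$ shows that $p^++p^-=1-e^{-\lambda}+O(k/N)$. Dividing the first estimate by the second finishes the proof. □

### 4.3 Bounds on the Number of Visits

Let $n_x$ be the number of visits to $x$. Let $R_x$ be the largest state reached up to the last time at which the state is at most $x$, and put $B_x=(R_x-x)^+$. We write $\|\cdot\|_q$ for the $L^q$ norm.

**Theorem 3.** *For fixed $q\ge1$ and $\varepsilon>0$, and all $\gamma<1$ and $x<N$,*
$$\|B_x\|_q=O(\eta^{-\varepsilon}),\qquad\|n_x\|_q=O(\eta^{-1-\varepsilon}).$$

*Proof.* We bound $\Pr(L\le B_x<2L)$ for large $L$. The event is empty unless $x+L<N$.

Let $\ell=\lfloor\ln L/(4\lambda)\rfloor$, so that $\rho^\ell\ge L^{-1/2}$. Choose $\lfloor(L-1)/\ell\rfloor$ disjoint intervals of $\ell$ states strictly between $x$ and $x+L$. By (5), the probability that none of them consists entirely of records is at most
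$$(1-L^{-1/2})^{\lfloor(L-1)/\ell\rfloor}\le e^{-L^{1/3}}.$$

Suppose that one interval consists of records and that $L\le B_x<2L$. When the run first enters $[x+L,N]$, this interval is entirely learned by Lemma 1. No drop can start in it afterwards, so the run has to pass over it in a single drop longer than $\ell$. This drop starts above $x$ and occurs before $x+2L$ is exceeded. By Lemma 2, at most $8L^2/\eta$ drops have these two properties. Theorem 1(b) now gives
$$\Pr(L\le B_x<2L)\le e^{-L^{1/3}}+8L^2t_\ell/\eta.$$

Since $\ell=\Theta(\ln L)$, the factor $t_\ell$ decays faster than any power of $L$. Summing over the powers of two $L$, we obtain $E[(B_x+1)^r]=O(1/\eta)$ for every fixed $r$. Taking $r\ge\max(q,1/\varepsilon)$ proves the first claim.

Between two visits to $x$ there is a drop from a state at least $x$. Lemma 2 with $c=x-1$ and $L=B_x+1$ gives $n_x\le1+2(B_x+1)^2/\eta$. The second claim now follows from the first, applied with $2q$ and $\varepsilon/2$. □

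## 5 Drift Analysis

We use the potential $\Phi(x)=aNH_{N-x}$. If a visit to $x$ lasts $\tau$ iterations and leads to $y$, its *excess* is $\xi=\tau+\Phi(y)-\Phi(x)$. By telescoping,
$$T=aNH_N+\sum_{\rm visits}\xi.\tag{6}$$
Given the past, the expected excess depends only on $x$ and on the type of the visit. We denote it by $\Delta_{\rm L}(x)$, $\Delta_{\rm U}(x)$ and $\Delta_{\rm M}(x)$ for learned, unlearned and mislearned visits.

### 5.1 Drift from a Learned State

By Theorem 2, $E[\tau]=1/p^+=aN/k+O(1)$. A rise of length $j$ decreases $\Phi$ by $aN\sum_{i=0}^{j-1}1/(k-i)$. For $0\le i<k$ we have $(i+1)(k-i)\ge k$, and so
$$\frac1{k-i}\le\frac{i+1}k,\qquad\frac1{k-i}-\frac1k\le\frac{i(i+1)}{k^2}.\tag{7}$$
The decrease is therefore $aN/k$ for $j=1$, and at most $aNj^2/k$ in general. By Theorem 1(a), $E[j^2\mathbf 1_{j\ge2}]=O(k/N)$. So the expected decrease is also $aN/k+O(1)$, and
$$\Delta_{\rm L}(x)=O(1).\tag{8}$$

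### 5.2 Drift from an Unlearned State

Here $E[\tau]=O(1)$. The visit ends with a rise with probability $O(k/N)$, so rises contribute $O(1)$ to the expected change of $\Phi$.

A drop of length $j$ increases $\Phi$ by $aNh_k(j)$, where
$$h_k(j)=\sum_{i=1}^j\frac1{k+i}=\frac jk+O\Big(\frac{j^2}{k^2}\Big).$$
By Theorem 2, $E[(x-y)^+]=\mu+O(k/N)$, and by Theorem 1(b) the second moment of $(x-y)^+$ is bounded. Thus drops contribute $a\mu N/k+O(1+N/k^2)$, and
$$\Delta_{\rm U}(x)=\frac{a\mu N}k+O\Big(1+\frac N{k^2}\Big).\tag{9}$$

### 5.3 Drift from a Mislearned State

Here $x\ge1$, $E[\tau]=O(N/x)$, and the visit ends with a drop. Thus
$$\Delta_{\rm M}(x)=O(N/x+N/k).\tag{10}$$

The estimates above also bound second moments. For all three types,
$$E[\xi^2\mid\text{past}]=O\Big(\frac{N^2}{k^2}+\frac{N^2}{x^2}\mathbf 1_{\rm mislearned}\Big).\tag{11}$$

### 5.4 Upper Bound

Let $\gamma<1$. Let $n_x^\sigma$ count the visits to $x$ of type $\sigma$, and put
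$$G_x=\sum_\sigma n_x^\sigma\Delta_\sigma(x)-\Delta_{\rm U}(x).$$
By (6) and (9),
$$E[T]=aNH_N+\sum_{x<N}\Delta_{\rm U}(x)+\sum_{x<N}E[G_x]=\kappa NH_N+O(N)+\sum_{x<N}E[G_x].$$

If $x$ is a record, then $n_x^{\rm U}=1$ and $n_x^{\rm M}=0$ by Lemma 1. So (8)–(10) give
$$|G_x|=O(n_x+1)\Big(1+\frac Nk\mathbf 1_{x\text{ is not a record}}+\frac N{x+1}\mathbf 1_{x\text{ is ever mislearned}}\Big).$$
The first event has probability $O(k/N)$ by (5). The second requires the first visit to $x$ to end with a drop, which has probability $O(x/N)$. The Cauchy–Schwarz inequality and Theorem 3 yield
$$E|G_x|=O(\eta^{-1-\varepsilon})\Big(\sqrt{N/k}+\sqrt{N/(x+1)}\Big).\tag{12}$$
These bounds sum to $O(N\eta^{-1-\varepsilon})$. Hence $E[T]\le\kappa N\ln N+O(N\eta^{-1-\varepsilon})$.

### 5.5 Lower Bound

Now let $\gamma\in[0,1]$. To avoid Theorem 3, we use the smaller potential
$$\Phi^-(x)=\sum_{i=1}^kw_i,\qquad w_i=(aN/i-C_0)^+.$$
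By (7), $w_{k-i}\le w_k+aNi(i+1)/k^2$. Consider an iteration in which OneMax is chosen, and let $g\ge0$ be its fitness gain. By Theorems 1(a) and 2, the expected decrease of $\Phi^-$ is at most
$$w_kE[g]+\frac{aN}{k^2}\sum_{i\ge1}i(i+1)\Pr(g>i)\le\Big(1-\frac{C_0k}{aN}\Big)^+\Big(1+\frac{C_1k}N\Big)+\frac{C_2}N,$$
where $C_1$ and $C_2$ depend only on $\lambda$. For $C_0=a(C_1+C_2)$ and $N\ge C_2$, this is at most one. Iterations with ZeroMax do not decrease $\Phi^-$. The total decrease over the run equals $\Phi^-(0)$ plus the total increase, so
$$E[T]\ge\Phi^-(0)+E[\text{total increase of }\Phi^-].$$

We have $\Phi^-(0)\ge aNH_N-C_0N$. For the increase, we count only first visits to records, which are unlearned. A drop of length $j$ increases $\Phi^-$ by at least $aNh_k(j)-C_0j$. By Section 5.2 and (5), state $x$ contributes at least $a\mu N/k-O(1+N/k^2)$ in expectation. Summing over $x$ gives $E[T]\ge\kappa NH_N-O(N)$.

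We have now proved both halves of the main result.

**Theorem 4.** *For all $\lambda>0$ and $\varepsilon>0$ there are $C$ and $N_0$ with the following property. For all $N\ge N_0$ and $\alpha\in(0,1)$, the running time of the algorithm of Section 2 satisfies*
$$E[T]\ge\kappa N\ln N-CN\qquad\text{for all }\gamma\in[0,1],$$
$$E[T]\le\kappa N\ln N+\frac{CN}{(1-\gamma)^{1+\varepsilon}}\qquad\text{for all }\gamma\in[0,1),$$
*where $\kappa=\frac{e^\lambda}\lambda\big(1+\frac\lambda{1-e^{-\lambda}}\big)$. In particular, for mutation rate $1/N$ and $\gamma$ bounded away from one,*
$$E[T]=\frac{2e-1}{e-1}\,eN\ln N+O(N).$$

Both $\alpha$ and $\gamma$ may depend on $N$. For example, $E[T]\sim\kappa N\ln N$ whenever $1-\gamma\ge(\ln N)^{-\theta}$ for a constant $\theta<1$.

The function $\kappa=e^\lambda/\lambda+e^{2\lambda}/(e^\lambda-1)$ is a sum of strictly log-convex functions of $\lambda$, so its minimizer is unique. Numerically, the minimum is $\kappa\approx6.82$ at $\lambda\approx0.80$, while $\lambda=1$ gives $\kappa\approx7.02$. The standard mutation rate is therefore not optimal here.

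*Remark.* Mislearning really occurs. Fix $\alpha$ and $\gamma>0$, and an integer $g>1/(\alpha\gamma)$. Each $r\in[N/3,2N/3]$ is, with probability $\Omega(1)$, a record whose first visit starts the sequence of moves
$$r\to r+g\to r+1\to r\to r+1.$$
The first move sets $V(r)=\alpha g$, and the third sets $Q(r+1,0)=\alpha(\alpha\gamma g-1)>0$. So in expectation $\Omega(N)$ states are visited while mislearned, with a constant depending on $\alpha$ and $\gamma$.

## 6 Linear Term and Limit Law

In this section $\alpha$ and $\gamma<1$ are fixed, and constants may depend on them. Let $K$ be the sum of the centred excesses $\xi-E[\xi\mid\text{past}]$ over all visits. Then $E[K]=0$, and (6) becomes
$$T=\kappa NH_N+A+K,\qquad A=\sum_{x<N}\Big(\Delta_{\rm U}(x)-\frac{a\mu N}k+G_x\Big).\tag{13}$$

### 6.1 Convergence of $A/N$

**Lemma 3.** *Fix a type $\sigma$, a number $\delta\in(0,1/2)$ and a continuous function $f$ on $[\delta,1-\delta]$. Then*
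$$S_N=\frac1N\sum_{\delta N\le x\le(1-\delta)N}f(x/N)\,n_x^\sigma$$
*converges in $L^1$ to a constant.*

*Proof.* Let $D$ be a large integer and $d=\lceil D^{2/3}\rceil$. Split the range of summation into blocks $[z,z+D)$. The fewer than $D$ remaining states are negligible by Theorem 3. We write $o_D(1)$ for quantities that tend to zero as $D\to\infty$, uniformly in $N$ and in the block.

*Step 1: a fresh start in each block.* There is a constant $\rho_1\in(0,1)$ such that an unlearned visit in this range ends with a rise of length one with probability at least $\rho_1$. Let $\ell=\lfloor\ln D/(3\ln(1/\rho_1))\rfloor$. Say that there is a *ladder* at $r$ if $r$ is a record and the first $\ell$ moves after entering it are rises of length one.

Consider the candidates $r=z,\ z+(\ell+1),\ z+2(\ell+1),\ldots$ with $r+\ell\le z+d$. The outcomes of earlier candidates are determined before $[r,N]$ is entered. Given these outcomes, Theorem 1(c) shows that there is a ladder at $r$ with probability at least $\rho\rho_1^\ell\ge\rho D^{-1/3}$. So some candidate succeeds with probability $1-o_D(1)$.

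Take the first successful $r$. The *segment* of the block is the part of the run from the completion of this ladder until the state leaves $[r,r+D-d)$. Let $X_z$ count the visits of type $\sigma$ in the segment, with $X_z=0$ if there is no segment. By Lemma 2, the segment contains at most $2D^2/\eta$ drops, and it has at most $D$ rises in a row. So its number of visits is bounded independently of $N$.

*Step 2: the segment contains almost all visits to the block.* We claim that
$$E\Big|\sum_{x=z}^{z+D-1}n_x^\sigma-X_z\Big|=o_D(1)\,D.\tag{14}$$
The states $r,\ldots,r+\ell-1$ are learned, so the segment can end below $r$ only by a drop longer than $\ell$. This has probability at most $2D^2t_\ell/\eta=o_D(1)$. By Theorem 3 and the Cauchy–Schwarz inequality, this event and the absence of a segment together contribute $o_D(1)D$ to (14).

Otherwise, the visits to the block before the segment are to states below $z+d$, and they contribute $O(d)$. A visit to $x$ after the segment implies $B_x\ge z+D-d-x$. Since $B_x$ has a bounded fourth moment, such visits contribute at most
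$$\sum_{x=z}^{z+D-1}\|n_x\|_2\Pr(B_x\ge z+D-d-x)^{1/2}=O(d).$$
This proves (14).

*Step 3: averaging over blocks.* When a segment starts, the rows $r,\ldots,r+\ell-1$ of $Q$ equal $(0,\alpha)$, and all higher rows are zero. Relative to $r$, every segment therefore starts from the same configuration. Its evolution is determined by the durations and displacements of its visits.

Fix $D$, let $N\to\infty$, and put $u=z/N$. Uniformly over the blocks, the fitness change under mutation is within $o(1)$ in total variation of the difference of independent Poisson variables with means $\lambda(1-u)$ and $\lambda u$. The segment has boundedly many visits, and the probabilities $p^\pm$ are bounded away from zero. Hence the conditional expectation of $X_z$ at the start of the segment is $F_D(u)+o(1)$ for a continuous function $F_D$. Moreover $F_D=O(D)$, because $E[X_z]=O(D)$ and a segment exists with probability at least $1/2$.

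Subtract this conditional expectation from $X_z$ whenever the segment exists. The resulting variables are bounded. They are also orthogonal, because each segment ends before any later one starts. Their sum with weights $f(z/N)$ is therefore $O(\sqrt N)$ in $L^2$ for fixed $D$. Treating a block without a segment as if it contributed $F_D(u)$ costs $o_D(1)D$ per block in expectation.

Combining these facts with (14) and passing from Riemann sums to integrals, we get
$$\limsup_{N\to\infty}E|S_N-b_D|=o_D(1),\qquad b_D=\frac1D\int_\delta^{1-\delta}f(u)F_D(u)\,du.$$
By the triangle inequality $(b_D)$ is a Cauchy sequence, and $S_N$ converges to its limit in $L^1$. □

**Lemma 4.** *$A/N$ converges in $L^1$ to a constant.*

*Proof.* Fix an integer $m$ and a small $\delta>0$. We split the sum in (13) into three parts.

First let $u=x/N\in[\delta,1-\delta]$. The fitness change under mutation has the limit described above, with tails uniformly bounded by Theorem 1. Also $\Phi(x+j)-\Phi(x)=-aj/(1-u)+o(1)$ for fixed $j$. Thus $\Delta_\sigma(x)=f_\sigma(u)+o(1)$ uniformly, for continuous functions $f_\sigma$. By Lemma 3 and Theorem 3, this part of $A/N$ converges in $L^1$ to a constant.

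Next let $k\le m$. By Theorem 2 and Section 5.2, $\Delta_{\rm U}(x)/N\to aE[h_k(J)]$. By (12), $E|G_x|/N\to0$. So this part converges too.

By (9) and (12), the remaining part of $A/N$ has $L^1$ norm $O(1/m+\sqrt\delta)$. Letting $m\to\infty$ and $\delta\to0$ finishes the proof. □

### 6.2 Convergence of $K/N$

Let $J_1,J_2,\ldots$ be copies of $J$, and let $\omega_{j,i}$ be exponential variables with mean one, all independent. Define
$$Y_j=\sum_{i=0}^{J_j}\frac{\omega_{j,i}}{j+i},\qquad Z=\sum_{j\ge1}\big(Y_j-E[Y_j]\big).\tag{15}$$
The series converges in $L^2$, because its terms are independent and $\operatorname{Var}Y_j=O(1/j^2)$.

Let $K_m$ be the part of $K$ coming from visits at distance at most $m$. Centred excesses are martingale differences. As in Section 5.4, $E[n_x^{\rm M}]=O(\sqrt{x/N})$. Hence (11) and Theorem 3 give
$$E[(K-K_m)^2]=O\Big(\sum_{k>m}\frac{N^2}{k^2}+\sum_{x=1}^{N-1}\frac{N^2}{x^2}\sqrt{\frac xN}\Big)=O\Big(\frac{N^2}m+N^{3/2}\Big).\tag{16}$$

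Fix $m$ and let $N\to\infty$. By Theorems 1 and 2, the following statements hold with probability $1-o(1)$, for those moves that occur:

- the first $m+1$ entries into $[N-m,N]$ from below land on $N-m$;
- the first visit to each of $N-m,\ldots,N-1$ ends with a drop;
- the first $m^2$ rises from these states have length one.

On this event, the visits at distance at most $m$ form one group for each $j=m,m-1,\ldots,1$. The group begins with an unlearned visit at distance $j$, which ends with a drop of some length $J_j'$. It continues with learned visits at the distances $\min(j+J_j',m),\ldots,j+1,j$.

Conditionally on the past, $J_j'$ converges in distribution to $J$ by Theorem 2. Likewise, the duration of a learned visit at a fixed distance $k$, divided by $aN$, converges to an exponential variable with mean $1/k$. Unlearned visits have expected duration $O(1)$. Using (8) and $\Delta_{\rm U}(N-j)/(aN)\to E[h_j(J)]$, we conclude that $K_m/(aN)$ converges in distribution to
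$$Z_m=\sum_{j=1}^m\Big(h_j(J_j)-E[h_j(J)]+\sum_{i=0}^{\min(J_j,\,m-j)}\frac{\omega_{j,i}-1}{j+i}\Big).$$

This differs from the $m$-th partial sum of (15) only by the terms $(\omega_{j,i}-1)/(j+i)$ with $j\le m<j+i$ and $i\le J_j$. They are orthogonal and have total variance at most $\mu/m$. So $Z_m\to Z$ in $L^2$. Together with (16), this shows that $K/(aN)$ converges in distribution to $Z$.

Inserting this and Lemma 4 into (13) gives our second result.

**Theorem 5.** *For fixed $\lambda>0$, $\alpha\in(0,1)$ and $\gamma\in[0,1)$ there is a constant $b=b(\lambda,\alpha,\gamma)$ such that*
$$E[T]=\kappa N\ln N+bN+o(N)$$
*and*
$$\frac{T-\kappa N\ln N}N\ \longrightarrow\ b+\frac{e^\lambda}\lambda Z\quad\text{in distribution},$$
*where $Z$ is defined by (15) and depends on neither $\alpha$ nor $\gamma$.*

Thus the learning parameters can only shift the limit distribution.

## 7 Comparison with Experiments

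We ran no new experiments. Table 1 uses the average running times $\bar T$ over 100 runs reported in [1] for $\lambda=1$, where $\kappa=7.0185\ldots$

**Table 1.** The residual $(\bar T-\kappa N\ln N)/N$ for the data of [1].

| $N$ | $10^2$ | $10^3$ | $10^4$ | $10^5$ | $10^6$ |
|---|---|---|---|---|---|
| $\gamma=1/N$ | −8.5 | −9.4 | −8.8 | −8.6 | −9.7 |
| $\gamma=1$ | −8.4 | −9.2 | −10.0 | −9.7 | −10.5 |

For $\gamma=1/N$ the residual stays near $-9$ over four orders of magnitude, in agreement with Theorem 4. Measured against the bound of [1], it moves from about $-15$ to about $-30$ over the same range. Since $\kappa>2e$, our lower bound also proves what was observed experimentally in [1]: the expected running time eventually exceeds $2eN\ln N$.

## 8 Conclusion

We replaced the upper bound $3.12\,eN\ln N$ by the exact leading term $\frac{2e-1}{e-1}eN\ln N$, and extended the range of discount factors from $\gamma<1/(N-1)$ to all $\gamma$ bounded away from one. For fixed parameters, we also proved that the coefficient of the linear term converges and found the limit law. The extension rests on a deterministic bound on how often greedy Q-learning can repeat a harmful move.

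Two questions remain open. We have no closed formula for the constant $b$. For $\gamma=1$ we proved only the lower bound, because Lemma 2 needs discounting. The data in Table 1 suggest that the leading constant is the same in that case.
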